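\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\Tree}{\mathbb{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\girth}{\mathrm{girth}}
\newcommand{\eqdf}{\triangleq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tnorm}[1]{\lVert#1\rVert_{\Tree}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{A Gap Between the Thresholds of Local-Optimality and LP-Decoding for Regular LDPC Codes with Left Degree at Least Three}
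\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local-optimality certifies the success of linear-programming (LP) decoding by testing paths or weighted skinny trees in the Tanner graph. These structures may be taller than the girth. We determine how much noise they can certify when the height and the level weights are unrestricted.

We consider $(d_L,d_R)$-regular LDPC codes with $3\le d_L<d_R$ over the binary symmetric channel or the Gaussian channel. The Tanner graph is either random or has girth $\omega(\log\log N)$, where $N$ is the code length. We prove that tree-based local-optimality has a sharp noise threshold. Below it, unit weights certify the transmitted codeword with high probability. Above it, with high probability no height, weights or path length does, even if they are chosen after the channel output is seen. We then prove that LP-decoding tolerates strictly more noise. Hence, in an interval of noise levels, LP-decoding succeeds although no locally-optimal codeword exists.
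\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-programming (LP) decoding~\cite{FWK05} minimizes a linear cost over a polytope defined by the Tanner graph of a code. For regular low-density parity-check (LDPC) codes, the best guarantees known to us on its noise threshold come from \emph{local-optimality}. This sufficient condition was developed by Koetter and Vontobel~\cite{KV06} and by Arora, Daskalakis and Steurer~\cite{ADS09}. It requires every weighted skinny tree of a given height to have positive cost. For $(3,6)$-regular codes of logarithmic girth it handles crossover probability $0.05$ on the binary symmetric channel (BSC)~\cite{ADS09}, and standard deviation $0.735$ on the binary-input additive white Gaussian noise (BI-AWGN) channel~\cite{HE11}.

The condition remains sufficient when the height exceeds the girth~\cite{Von10,JP14,HE14}. Even and Halabi~\cite{EH12} organized these arguments into one proof technique and carried it out with paths in place of trees. Only the probabilistic step of the technique needs the girth, and they asked for bounds on local-optimality beyond it. One may therefore hope that taller structures and better weights eventually certify every noise level that LP-decoding tolerates. We show that they do not, and we identify the point at which they stop.

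Fix degrees $3\le d_L<d_R$, and let $\nu$ denote the noise parameter of the BSC or of the BI-AWGN channel. Our results hold for all $(d_L,d_R)$-regular Tanner graphs of girth $\omega(\log\log N)$, and also for almost all $(d_L,d_R)$-regular Tanner graphs. There are numbers $\nu^*<\nu^{**}$, depending only on the degrees and the type of channel, for which the following hold with probability tending to one.
\begin{itemize}
\item If $\nu<\nu^*$, then the transmitted codeword is locally optimal for trees with unit weights and every height $h\ge\ln^2N$ (Theorem~\ref{thm:below}).
\item If $\nu>\nu^*$, then it is not locally optimal for any height and weights, nor for paths of any length (Theorem~\ref{thm:above}).
\item If $\nu<\nu^{**}$, then it is the unique LP solution (Theorem~\ref{thm:gap}).
\end{itemize}
The number $\nu^*$ is defined by a recursion on the infinite tree. The third statement puts the LP threshold strictly above every bound that these certificates can give. The margin provided by our proof is very small, and we do not evaluate it.

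The closest earlier limit is numerical. Jian and Pfister~\cite{JP14} report $0.055$ as the best value that the technique of~\cite{ADS09} gives for $(3,6)$-regular codes on the BSC. Upper bounds on the LP threshold~\cite{VK06} also limit local-optimality, but they cannot separate the two. We know of no earlier proof of a separation for any pair of degrees.

\noindent
The argument has four steps:
\begin{enumerate}
\item View a skinny tree as a walk that moves at random at variable nodes and is steered at check nodes. Show that steering cannot keep the walk on a rare set of nodes.
\item Deduce that the least long-run cost per step is a constant $\gamma(\nu)$, whose sign decides local-optimality.
\item View a pseudocodeword as a steered walk whose steps are reversible~\cite{ADS09,Von10}. If such a walk is nearly as cheap as the best one, then it moves almost only between the two best neighbors of each check node.
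\item Show that this would give a local rule for constructing an approximate nonzero codeword, and that no such rule exists. Hence pseudocodewords cost strictly more than the cheapest skinny trees.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the setting and defines steered walks. Step~1 is in Section~\ref{sec:walks}, step~2 in Section~\ref{sec:threshold}, and steps~3--4 in Section~\ref{sec:gap}. Section~\ref{sec:discussion} discusses the roles of the girth and of the left degree.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tanner graphs.}
Let $G=(\calV\cup\calJ,\calE)$ be a simple bipartite graph. It has $N$ variable nodes $v\in\calV$ of degree $d_L$, and its check nodes $C\in\calJ$ have degree $d_R$, where $3\le d_L<d_R$. We write $\calN(\cdot)$ for neighborhoods and $(C,v)$ for edges. Every check node imposes even parity, so for even $d_L$ the code is an even Tanner code in the sense of~\cite{EH12}. Put $a\eqdf d_L-1$ and $b\eqdf d_R-1$, and let $q$ be the least integer with $a^{q-2}\ge b$. For $f:\calE\to\R$, let
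\[
\norm{f}\eqdf\Big(\frac1{|\calE|}\sum_{e\in\calE}|f(e)|^q\Big)^{1/q}.
\]

\paragraph{LP-decoding over memoryless channels.}
By symmetry we may assume that $0^N$ is transmitted~\cite{FWK05,EH12}. After scaling, the log-likelihood ratios (LLRs) $\lambda_v$ are independent with the following law. On the BSC with crossover probability $\nu\in(0,\frac12)$, $\lambda_v$ equals $-1$ with probability $\nu$ and $+1$ otherwise. On the BI-AWGN channel with standard deviation $\nu$, $\lambda_v$ is normal with mean $1/\nu$ and variance $1$. We write \emph{w.h.p.} for ``with probability $1-o(1)$ over the channel as $N\to\infty$''. In both channels, $\max_v|\lambda_v|=O(\sqrt{\ln N})$ w.h.p.

The fundamental polytope $\calP$ consists of the vectors $x\in[0,1]^N$ whose restriction to each $\calN(C)$ is a convex combination of even-weight words. LP-decoding \emph{succeeds} if $\langle\lambda,x\rangle>0$ for all $x\in\calP\setminus\{0^N\}$.

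\paragraph{Local-optimality.}
The computation tree of $v_0\in\calV$ is the tree of backtrackless paths that start at $v_0$. A \emph{skinny tree} is a subtree that contains the root, all children of each of its variable nodes, and one child of each of its check nodes. Its level $t\ge1$ consists of its $d_La^{t-1}$ variable nodes at distance $2t$ from the root.

\begin{definition}[tree-based local-optimality]\label{def:LO}
Let $h\ge1$ and $w\in\R_{\ge0}^h\setminus\{0^h\}$. The word $0^N$ is \emph{$(h,w)$-locally optimal} if every skinny tree satisfies
\[
\sum_{t=1}^h w_t\cdot(\text{average of $\lambda$ on level $t$})>0.
\]
For another codeword $x$, replace each $\lambda_v$ by $(-1)^{x_v}\lambda_v$.
\end{definition}

This is~\cite[Definition~5]{HE14} for regular LDPC codes. After rescaling each $w_t$, it includes the definitions of~\cite{ADS09,HE11}. A locally-optimal codeword is the unique LP solution~\cite[Theorem~12]{HE14}.

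The \emph{path-based} condition of~\cite{EH12} asks for a positive LLR sum along every backtrackless path with $h$ edges. Averaging over the branches of a skinny tree, each started at its first check node, shows that it implies $(\lceil h/2\rceil,1^{\lceil h/2\rceil})$-local-optimality. Our negative results for trees therefore apply to paths.

\paragraph{Steered walks.}
We regard $\lambda$ as fixed in this paragraph. The symbols $\Ew,\Pw$ refer to the randomness of a walk, and $\E,\Pr$ refer to the channel.

\begin{definition}[steered walk]
A \emph{steered walk} is a random sequence of edges $e_t=(C_t,v_t)$, $t\ge1$, such that $v_{t+1}\ne v_t$ and, given $e_1,\dots,e_t$, the node $C_{t+1}$ is uniform in $\calN(v_t)\setminus\{C_t\}$. It is \emph{rooted at $v_0$} if $C_1$ is uniform in $\calN(v_0)$ and $v_1\neq v_0$.
\end{definition}

A uniform branch of a skinny tree is a rooted walk. Conversely, every rooted walk is a mixture of such walks: draw in advance its choice at every check node of the computation tree. Hence $0^N$ is $(h,w)$-locally optimal if and only if
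\begin{equation}\label{eq:LOwalk}
\sum_{t=1}^h w_t\,\Ew\lambda_{v_t}>0\quad\text{for every rooted steered walk.}
\end{equation}
Define an operator $A$, and functions $u_t$ on $\calE$ with $u_0=0$, by
\begin{align}
(Af)(C,v)&\eqdf\frac1a\sum_{C'\in\calN(v)\setminus\{C\}}\ \max_{v'\in\calN(C')\setminus\{v\}}f(C',v'),\nonumber\\
u_{t+1}(C,v)&\eqdf\lambda_v+\frac1a\sum_{C'\in\calN(v)\setminus\{C\}}\ \min_{v'\in\calN(C')\setminus\{v\}}u_t(C',v').\label{eq:u}
\end{align}
Recursion~\eqref{eq:u} is the min-sum process of~\cite{ADS09} with geometric weights; its reading as dynamic programming follows~\cite{JP14}. By induction, among steered walks with $e_1=e$,
\[
(A^tf)(e)=\max\Ew f(e_{t+1})\qquad\text{and}\qquad u_t(e)=\min\sum_{j=1}^t\Ew\lambda_{v_j}.
\]
The operator $A$ is monotone and commutes with adding a constant. In particular, $\max_eA^tf(e)$ is non-increasing in $t$.

\paragraph{Graph families.}
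For an integer $K\ge1$, let $\alpha_K\eqdf(2^{d_R+4}d_R^2)^{-K}$.

\begin{definition}[admissible graphs]
A sequence of $(d_L,d_R)$-regular graphs with $N\to\infty$ has \emph{large girth} if $\girth(G)/\ln\ln N\to\infty$. It is \emph{locally sparse} if (1)~there are $o(N)$ cycles of each fixed length, and (2)~for each $K$ and all large $N$, every set of $s\le\alpha_KN$ nodes spans at most $(1+1/K)s$ edges. It is \emph{admissible} if it has large girth or is locally sparse.
\end{definition}

The following first moment calculation is standard.

\begin{lemma}\label{lem:random}
There are sets $\mathcal G_N$, containing a $1-o(1)$ fraction of the $(d_L,d_R)$-regular graphs with $N$ variable nodes, such that every sequence chosen from them is locally sparse.
\end{lemma}
\begin{proof}
Use the configuration model. It is simple with probability bounded away from zero, and it has $O(1)$ cycles of each fixed length in expectation. A set of $s\le\alpha_KN$ nodes has at most $d_Rs$ half-edges on each side. It therefore violates~(2) with probability at most $2^{d_Rs}(d_Rs/N)^{(1+1/K)s}$. There are at most $(2eN/s)^s$ such sets, so~(2) fails with probability at most
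\[
\sum_{1\le s\le\alpha_KN}\big(2^{d_R+3}d_R^2\,(s/N)^{1/K}\big)^s.
\]
The $s$th term is at most $2^{-s}$ and tends to zero, so the sum is $o(1)$. Now let the bounds on $K$ and on the cycle length grow slowly enough with $N$.
\end{proof}

\paragraph{Local functions.}
Let $\Tree$ be the infinite $(d_L,d_R)$-regular tree. A \emph{local function} $f$ assigns to each edge of $\Tree$ a measurable function of the LLRs within a fixed distance $R$ of it. We require the rule to be invariant under automorphisms, and $|f|$ to be at most a constant times $1+\max|\lambda_v|$ over that neighborhood. We evaluate $f$ on $G$ by lifting $\lambda$ to the universal cover $\Tree$. The functions $u_t$ are local, and $Af$ is local whenever $f$ is.

We write $\E f$ and $\tnorm f\eqdf(\E|f|^q)^{1/q}$ for moments on $\Tree$ with independent LLRs. In an admissible sequence, all but $o(N)$ edges have a tree as their $R$-neighborhood. Each value $f(e)$ has bounded moments and is independent of all but $O(1)$ others. By Chebyshev's inequality,
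\begin{equation}\label{eq:LLN}
\norm f\to\tnorm f\quad\text{in probability.}
\end{equation}

\section{Steered Walks Cannot Stay on Rare Sets}\label{sec:walks}

In this section we bound $A^tf$ by a constant times the norm of $f$ (Proposition~\ref{prop:avg}). The constant depends only on the degrees. It does not depend on the radius of $f$, and this is essential later. We treat locally sparse graphs deterministically, and then transfer the bound to graphs of large girth. For pseudocodewords of strong expanders, related bounds on the mass of small sets underlie~\cite{FMSSW07,BA15}.

\subsection{Locally Sparse Graphs}

A \emph{partial orientation} directs some of the edges of a graph so that each node has at most one outgoing edge. The next lemma is a variant of Hakimi's orientation theorem~\cite{Hak65}.

\begin{lemma}\label{lem:orient}
Suppose that, for all $s$, every set of $s$ nodes of a graph $H$ spans at most $(1+1/K)s$ edges. Then $H$ has $K+1$ partial orientations such that every set of at most $K$ edges is entirely directed in one of them.
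\end{lemma}
\begin{proof}
Give each edge $K$ tokens. By Hall's theorem, each token can be assigned to an endpoint of its edge so that no node receives more than $K+1$ tokens. The tokens form a bipartite multigraph of maximum degree at most $K+1$ between the edges and the nodes of $H$. By K\H{o}nig's theorem it has a proper edge coloring with $K+1$ colors. For each color, direct an edge away from the endpoint that holds its token of that color, if it has one. This is a partial orientation. Each edge misses exactly one color, so $K$ edges miss at most $K$ colors.
\end{proof}

The following proof splits paths at their turning point, as in Haagerup's inequality for free groups~\cite{Haa79}.

\begin{lemma}[contraction]\label{lem:contract}
There are $T$ and $\alpha>0$, depending only on the degrees, with the following property. In a locally sparse sequence, for all large $N$, every $f\ge0$ that is supported on at most $\alpha|\calE|$ edges satisfies $\norm{A^Tf}\le\frac12\norm f$.
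\end{lemma}
\begin{proof}
Choose $T$ with $(2T+2)^2a^{(1-T)/q}\le\frac12$, and put $K=2T+1$. A walk $e_1,\dots,e_{T+1}$ traces a backtrackless path $(z_0,\dots,z_K)=(C_1,v_1,\dots,C_{T+1},v_{T+1})$. Let $H$ be the union of all paths of this form whose last edge lies in the support of $f$. If $\alpha$ is small, then $H$ has at most $\alpha_KN$ nodes, and Lemma~\ref{lem:orient} applies.

Consider such a path and a partial orientation that directs all its edges. If the path enters a node against the direction of an edge, then that edge is the only outgoing edge of the node. The next edge is therefore also traversed against its direction. So, for some $0\le i\le K$, the first $i$ edges are traversed forward and the others backward. Call the orientation together with $i$ a \emph{type} of the path. There are $(K+1)^2$ types.

For each edge $e$, fix a walk that attains $A^Tf(e)$. For a type $\tau$, let $\mathbf 1_\tau$ indicate that the path of this walk has type $\tau$, and put $g_\tau(e)\eqdf\Ew[f(e_{T+1})\mathbf 1_\tau]$. Then $A^Tf\le\sum_\tau g_\tau$. Fix $\tau$, and let $n=\lfloor i/2\rfloor$. The type prescribes $n$ of the uniform moves of the walk, so it has probability at most $a^{-n}$. Each single path has probability at most $a^{-T}$. By H\"older's inequality,
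\[
g_\tau(e)^q\le a^{-n(q-1)}\,a^{-T}\sum_{\text{paths of type $\tau$ from $e$}}f(\text{last edge})^q.
\]
Next, count the paths of type $\tau$ with a given last edge, working backward. For $j>i$, the node $z_{j-1}$ is the unique out-neighbor of $z_j$. For $j\le i$, it has at most $a$ choices if $j$ is odd and at most $b$ choices if $j$ is even. This gives at most $a(ab)^n$ paths. Summing over $e$,
\[
\norm{g_\tau}^q\le a^{1-T}(b\,a^{2-q})^n\norm f^q\le a^{1-T}\norm f^q.
\]
The triangle inequality over the types completes the proof.
\end{proof}

\begin{corollary}\label{cor:max}
There is a constant $M$, depending only on the degrees, with the following property. In a locally sparse sequence, for all large $N$, every $f\ge0$ satisfies
\[
\Big\lVert\sup_{t\ge0}A^tf\Big\rVert\le M\norm f,\qquad\text{and}\qquad\max_eA^tf(e)\le M\norm f\quad\text{for all }t\ge M\ln N.
\]
\end{corollary}
\begin{proof}
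Let $\theta=\alpha^{-1/q}$, $f_0=f$ and $f_{j+1}=A^T\big[(f_j-\theta\norm{f_j})_+\big]$. By Markov's inequality, Lemma~\ref{lem:contract} applies to the function in brackets. Hence $\norm{f_j}\le2^{-j}\norm f$. Since $A^Tf_j\le\theta\norm{f_j}+f_{j+1}$, induction gives
\[
A^{jT+i}f\le2\theta\norm f+A^if_j\qquad(j\ge0,\ 0\le i<T).
\]
Each edge has $ab$ possible predecessors in a walk, so $\norm{Ag}\le b\norm g$ for $g\ge0$. Bounding the supremum of the functions $A^if_j$ by their sum proves the first claim. If $2^j\ge|\calE|$, then $\max A^if_j\le\max f_j\le|\calE|^{1/q}\norm{f_j}\le\norm f$, which proves the second.
\end{proof}

\subsection{Transfer to Graphs of Large Girth}

We use the following inequality~\cite[Theorem~6.7]{BLM13}. Let $Y$ be a function of independent variables, and let $Y_v$ be its infimum over the value of the $v$th variable. If always $\sum_v(Y-Y_v)^2\le V$, then
\begin{equation}\label{eq:BLM}
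\Pr\{Y>\E Y+y\}\le\exp(-y^2/(2V))\qquad(y>0).
\end{equation}

\begin{proposition}[averaging]\label{prop:avg}
Consider an admissible sequence, a local function $f\ge0$, and a number $\eta>\tnorm f$. Then w.h.p.
\[
\Big\lVert\sup_{t\ge0}A^tf\Big\rVert\le2M\eta,\qquad\text{and}\qquad\max_eA^tf(e)\le M\eta\quad\text{for all }t\ge M\ln N.
\]
\end{proposition}
\begin{proof}
For a locally sparse sequence, combine Corollary~\ref{cor:max} with~\eqref{eq:LLN}. Such a sequence exists by Lemma~\ref{lem:random}. Passing to the limit along it gives an inequality on the tree:
\begin{equation}\label{eq:treemax}
\Big\lVert\max_{s\le t}A^sf\Big\rVert_{\Tree}\le M\tnorm f\qquad\text{for every }t.
\end{equation}

Now assume large girth. Let $R$ be the radius of $f$, let $t_0=\lceil4\log_a\ln N\rceil$, and let $\bar f=\min(f,\ln N)$. W.h.p. $\bar f=f$ on all of $\calE$. For large $N$, all neighborhoods of radius $2t_0+R+2$ are trees with $N^{o(1)}$ nodes. Put $F=\max_{s\le t_0}A^s\bar f$. By~\eqref{eq:treemax}, each $F(e)$ has $q$th moment at most $(M\tnorm f)^q$. It is at most $\ln N$ and is independent of all but $N^{o(1)}$ other values of $F$. By Chebyshev's inequality, $\norm F\le M\eta$ w.h.p.

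Fix $e$ and let $Y=A^{t_0}\bar f(e)$, so that $\E Y\le M\tnorm f$. Let $\mu$ be the law of $e_{t_0+1}$ under a walk that attains $Y$. The neighborhood of $e$ is a tree, so every atom of $\mu$ is at most $a^{-t_0}$. The same walk remains available when $\lambda_v$ changes. Hence $Y-Y_v\le\mu(B_v)\ln N$, where $B_v$ is the set of edges within distance $R$ of $v$. Therefore
\[
\sum_v(Y-Y_v)^2\le\ln^2N\cdot\max_v\mu(B_v)\cdot\sum_v\mu(B_v)=O(a^{-t_0}\ln^2N)=O(\ln^{-2}N).
\]
By~\eqref{eq:BLM}, $\Pr\{Y>M\eta\}\le\exp(-\Omega(\ln^2N))$. A union bound shows that w.h.p. $A^tf\le M\eta$ everywhere for $t=t_0$, and thus for all $t\ge t_0$. Then also $\sup_tA^tf\le F+M\eta$, and both claims follow.
\end{proof}

\section{Probabilistic Analysis of Local-Optimality at All Heights}\label{sec:threshold}

In this section we locate the threshold of local-optimality. Define
\begin{equation}\label{eq:gamma}
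\gamma(\nu)\eqdf\inf_{t\ge1}\frac{\E u_t}{t},\qquad\nu^*\eqdf\sup\{\nu:\gamma(\nu)\ge0\}.
\end{equation}
We first show that $\gamma$ changes sign at $\nu^*$ and that $u_t$ has bounded fluctuations. We then treat the two sides of the threshold in Theorems~\ref{thm:below} and~\ref{thm:above}.

On $\Tree$, the minimum $u_t(e)$ is attained by a deterministic choice at every check node. Such a \emph{strategy} reaches $a^{j-1}$ variable nodes at its $j$th level, $1\le j\le t$. Its cost is the linear form that gives each of these nodes the coefficient $a^{1-j}$.

\begin{lemma}\label{lem:sign}
We have $0<\nu^*<\infty$, and on the BSC $\nu^*\le1-2^{-1/b}$. Moreover, $\gamma(\nu)>0$ for $\nu<\nu^*$, $\gamma(\nu^*)\ge0$, and $\gamma(\nu)<0$ for $\nu>\nu^*$.
\end{lemma}
\begin{proof}
A level with $n=a^{j-1}$ nodes can be chosen in at most $b^{2n}$ ways. If $X$ is the least LLR sum of such a level, then for $s>0$ we have $e^{-s\E X}\le\E e^{-sX}\le(b^2\,\E e^{-s\lambda_v})^n$. This gives the lower bound below. Always moving to the smallest available LLR gives the upper bound:
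\[
-\tfrac1s\ln\big(b^2\,\E e^{-s\lambda_v}\big)\le\gamma(\nu)\le\E\min(\lambda_1,\dots,\lambda_b).
\]
The lower bound is positive for small $\nu$ and a suitable $s$.

On the BI-AWGN channel, $\gamma(\nu)=1/\nu-\kappa$ for a constant $\kappa$. The two bounds give $0<\kappa<\infty$, and the claims follow.

On the BSC the upper bound equals $2(1-\nu)^b-1$. Each $\E u_t$ is continuous in $\nu$, so $\gamma(\nu^*)\ge0$. Let $\nu<\nu^*$. We pass from $\nu$ to $\nu^*$ by turning each $+1$ into $-1$ with a probability $\eta>0$. Keeping the strategy that was optimal before this change shows that $\gamma(\nu^*)+1\le(1-\eta)(\gamma(\nu)+1)$. Hence $\gamma(\nu)>0$. The last claim holds by the definition of $\nu^*$.
\end{proof}

\begin{lemma}\label{lem:fluct}
There is a constant $M_0$, depending only on $q$, such that $\tnorm{u_t-\E u_t}<M_0$ for all $t$ and $\nu$.
\end{lemma}
\begin{proof}
The coefficient vector of a strategy has squared Euclidean norm $\sum_ja^{1-j}\le2$. So $u_t$ is a concave $\sqrt2$-Lipschitz function of $\lambda$. Consider independent variables that are all normal with variance $1$, or all bounded by $1$ in absolute value. A concave $1$-Lipschitz function of them differs from its median by more than $y$ with probability at most $4e^{-y^2/16}$. This is Gaussian concentration in the first case and Talagrand's inequality in the second (see~\cite[Chapters~7 and~10]{BLM13}). Integrating the tail proves the lemma.
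\end{proof}

Apply Proposition~\ref{prop:avg} to $f=|u_T-\E u_T|$ with $\eta=M_0$. For each fixed $T$, w.h.p. every steered walk satisfies
\begin{equation}\label{eq:block}
\Ew u_T(e_{t+1})\ge\gamma(\nu)T-MM_0\qquad\text{for all }t\ge M\ln N.
\end{equation}

\begin{theorem}[unit weights suffice below $\nu^*$]\label{thm:below}
Consider an admissible sequence with $3\le d_L<d_R$, and a BSC or BI-AWGN channel with $\nu<\nu^*$. Then w.h.p. the transmitted codeword is $(h,1^h)$-locally optimal for every $h\ge\ln^2N$.
\end{theorem}
\begin{proof}
Choose $T$ with $\gamma(\nu)T-MM_0\ge1$. Write $h=t+nT$ with $M\ln N\le t<M\ln N+T$. W.h.p. the first $t$ levels contribute at least $-O(\ln^{3/2}N)$ to~\eqref{eq:LOwalk}. By~\eqref{eq:block}, each of the $n=\Omega(\ln^2N)$ remaining blocks of $T$ levels contributes at least $1$.
\end{proof}

To defeat all weights at once, we need one rooted walk whose expected cost is non-positive at every level. We first construct walks that achieve this after a bounded number of levels.

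\begin{lemma}\label{lem:late}
Consider an admissible sequence, and let $\gamma(\nu)<0$. There is a constant $k$ such that w.h.p. at least $N/2$ variable nodes are roots of steered walks with $\Ew\lambda_{v_t}\le0$ for all $t>k$.
\end{lemma}
\begin{proof}
Choose $L$ with $\varepsilon\eqdf-\E u_L/L>0$. A \emph{block} consists of $L$ moves from an edge $e_1=e$. In its $j$th move, it picks $v_{j+1}$ uniformly among the minimizers of $u_{L-j}(C_{j+1},\cdot)$ on $\calN(C_{j+1})\setminus\{v_j\}$. For this walk, put $g_j(e)\eqdf\Ew\lambda_{v_j}$ for $1\le j\le L$, and $(Qf)(e)\eqdf\Ew f(e_{L+1})$. The functions $Q^ig_j$ are local, and $\sum_jg_j=u_L$.

On $\Tree$, condition on the LLRs of the first $iL$ levels below $e$. Then $Q^ig_j(e)$ is a weighted average of independent copies of $g_j$, with fixed weights that are at most $a^{-iL}$. So its variance tends to zero as $i\to\infty$, while its moment of order $2q$ stays bounded by Jensen's inequality. We may therefore fix $i$ such that
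\[
f\eqdf\sum_{j=1}^L|Q^ig_j-\E g_j|\qquad\text{satisfies}\qquad\tnorm f<\frac{\varepsilon}{4M}.
\]
By Proposition~\ref{prop:avg}, w.h.p. the function $F\eqdf\sup_tA^tf$ has average at most $\varepsilon/2$ over $\calE$.

From a root $v_0$, pick $C_1$ and then $v_1\ne v_0$ uniformly. If $v_0$ is uniform, then so is $e_1$. By Markov's inequality, at least $N/2$ roots satisfy $\Ew F(e_1)\le\varepsilon$. From such a root, draw a uniform $s\in\{0,\dots,L-1\}$, make $s$ further uniform moves, and then run blocks one after another.

Let $k=(i+1)L$ and $t>k$. Given $s$, write $t=s+nL+j$ with $1\le j\le L$. Then $n\ge i$, and looking back $i$ blocks gives
\[
\Ew[\lambda_{v_t}\mid s]=\Ew\big[(Q^ig_j)(e_{s+(n-i)L+1})\mid s\big]\le\E g_j+\Ew F(e_1)\le\E g_j+\varepsilon.
\]
As $s$ varies, $j$ takes each value once. Hence $\Ew\lambda_{v_t}\le\E u_L/L+\varepsilon=0$.
\end{proof}

The first $k$ levels are handled by sprinkling, a standard device in percolation theory.

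\begin{theorem}[no height or weights suffice above $\nu^*$]\label{thm:above}
Consider an admissible sequence with $3\le d_L<d_R$, and a BSC or BI-AWGN channel with $\nu>\nu^*$. Then w.h.p. there is no pair $(h,w)$ for which the transmitted codeword is $(h,w)$-locally optimal. In particular, path-based local-optimality fails for every path length.
\end{theorem}
\begin{proof}
Fix $\nu'\in(\nu^*,\nu)$, and let $\lambda'$ be the LLR vector at noise $\nu'$. Independently, mark each variable node with a small constant probability $\eta$. We claim that $\lambda$ can be coupled with these so that $\lambda\le\lambda'$ everywhere and $\lambda_v\le0$ at marked nodes.

On the BSC, take $\eta=(\nu-\nu')/(1-\nu')$ and set the marked LLRs to $-1$. On the BI-AWGN channel, the ratio $\Pr\{\lambda_v>y\}/\Pr\{\lambda'_v>y\}$ is continuous, is less than $1$, and tends to $0$ as $y\to\infty$. Choose $\eta$ so that it is at most $1-\eta$ for all $y\ge0$. Then $\lambda_v$ is stochastically dominated by the variable that equals $\min(\lambda'_v,0)$ if $v$ is marked and $\lambda'_v$ otherwise. This proves the claim.

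Apply Lemma~\ref{lem:late} to $\lambda'$. Among its $N/2$ roots, choose $\Omega(N)$ whose neighborhoods of radius $2k$ are disjoint. These neighborhoods have bounded size, so w.h.p. all variable nodes in one of them are marked. The walk from that root has $\Ew\lambda_{v_t}\le0$ for $t\le k$ by the marks, and for $t>k$ because $\lambda\le\lambda'$. It violates~\eqref{eq:LOwalk} for every $(h,w)$.
\end{proof}

\section{LP-Optimality Without Local-Optimality}\label{sec:gap}

In this section we show that at noise $\nu^*$ every pseudocodeword still has a cost proportional to its mass (Theorem~\ref{thm:gap}). Two facts about the tree $\Tree$ are needed. First, most check nodes have two clearly best neighbors (Lemma~\ref{lem:ties}). Second, these pairs of neighbors rarely fit together into a large piece of a codeword (Lemma~\ref{lem:pairs}).

\subsection{Near Ties Are Rare}

On the BSC the next proof is a Sperner-type count, in the spirit of Erd\H{o}s's solution of the Littlewood--Offord problem~\cite{Erd45}.

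\begin{lemma}\label{lem:ties}
Let $\nu=\nu^*$. For every $\varepsilon>0$ there are $k\ge1$ and $\delta>0$ such that, on $\Tree$, $\Pr\{u_s\in I\}\le\varepsilon$ for all $s\ge k$ and all intervals $I$ of length $2\delta$.
\end{lemma}
\begin{proof}
On the BI-AWGN channel, $u_s(C,v)$ is the sum of $\lambda_v$ and an independent variable for $s\ge1$. Its density is at most $1$, and the claim follows.

On the BSC, let $s\ge k$ and $\delta=a^{-k}$. For each configuration $\lambda$ of the finitely many relevant LLRs, fix an optimal strategy for $u_s$. Let $\phi_j(\lambda)$ be the fraction of nodes with LLR $+1$ on its $j$th level.

Fix $j\le k$. Suppose that $u_s(\lambda)\in I$, and flip one of these $a^{j-1}\phi_j(\lambda)$ nodes to obtain $\lambda'$. Strategies through the flipped node become cheaper by $2a^{1-j}$, and all others keep their cost. Hence $u_s(\lambda')\in I-2a^{1-j}$, and every optimal strategy for $\lambda'$ contains the flipped node. A given $\lambda'$ therefore arises from at most $a^{j-1}$ flips. Its probability is $\nu/(1-\nu)$ times that of $\lambda$. Thus
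\[
\frac{\nu}{1-\nu}\,\E\big[\phi_j\mathbf 1_{\{u_s\in I\}}\big]\le\Pr\{u_s\in I-2a^{1-j}\}.
\]
The intervals on the right are disjoint for $j=1,\dots,k$, so their probabilities sum to at most $1$.

The first $k$ levels of our strategy form a strategy for $u_k$, and $\E u_k\ge0$ by Lemma~\ref{lem:sign}. So $\sum_{j\le k}(2\phi_j-1)\ge u_k\ge-|u_k-\E u_k|$. Multiply by $\mathbf 1_{\{u_s\in I\}}$, take expectations, and use Lemma~\ref{lem:fluct}. This gives
\[
k\cdot\Pr\{u_s\in I\}\le2(1-\nu)/\nu+M_0,
\]
and it suffices to take $k$ large.
\end{proof}

\subsection{Locally Selected Pairs Do Not Form Codewords}

Fix $s$ and $\delta>0$. At a check node $C$, sort the $d_R$ values $u_s(C,v)$. If the third smallest exceeds the second smallest by more than $\delta$, then $C$ \emph{selects} the pair of neighbors with the two smallest values. Otherwise $C$ selects nothing. Define $Z_0\eqdf\calV$ and
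\[
Z_{j+1}\eqdf\{v:\text{every $C\in\calN(v)$ selects a pair $\{v,v'\}$ with $v'\in Z_j$}\}.
\]
By induction $Z_{j+1}\subseteq Z_j$. The indicator of $v\in Z_j$ is a local function. Let $\zeta_j$ be its mean on $\Tree$.

The following proof uses the interpolation argument that Gamarnik and Sudan~\cite{GS17} introduced against local algorithms for independent sets.

\begin{lemma}\label{lem:pairs}
There is a constant $c_0\in(0,1)$, depending only on the degrees and not on $s$ or $\delta$, such that $\zeta_j\le(1-c_0)^{j-1}$ for all $j\ge1$.
\end{lemma}
\begin{proof}
The claim concerns $\Tree$, so we may prove it using a locally sparse sequence. For $S\subseteq\calV$, let $\partial S$ be the set of check nodes with an odd number of neighbors in $S$. Let $\alpha_0=\alpha_{11}/(d_L+1)$. If $|S|\le\alpha_0N$, then $d_L|S|\le\frac{12}{11}(|S|+|\calN(S)|)$. Counting check nodes with exactly one neighbor in $S$ gives
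\begin{equation}\label{eq:expand}
|\partial S|\ge2|\calN(S)|-d_L|S|\ge\big(\tfrac56d_L-2\big)|S|\ge\tfrac12|S|.
\end{equation}

Let $j\ge1$. The neighbors of a check node that lie in $Z_j$ belong to its selected pair. By symmetry this gives $\zeta_j\le2/d_R\le\frac12$. It also shows that a check node in $\partial Z_j$ has exactly one neighbor in $Z_j$, and that this neighbor is not in $Z_{j+1}$. By~\eqref{eq:LLN}, w.h.p.
\begin{equation}\label{eq:synd}
|\partial Z_j|\le d_L|Z_j\setminus Z_{j+1}|=d_L(\zeta_j-\zeta_{j+1}+o(1))N.
\end{equation}

Obtain $\lambda'$ from $\lambda$ by resampling each LLR independently with probability $\eta$. Let $S$ be the symmetric difference of $Z_j(\lambda)$ and $Z_j(\lambda')$. On $\Tree$, the probability that $v\in S$ is a polynomial in $\eta$. It equals $0$ at $\eta=0$ and $2\zeta_j(1-\zeta_j)\ge\zeta_j$ at $\eta=1$. Choose $\eta$ so that it equals $\alpha_0\zeta_j$. Chebyshev's inequality, as in~\eqref{eq:LLN}, gives $|S|=(\alpha_0\zeta_j+o(1))N\le\alpha_0N$ w.h.p.

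Now $\partial S\subseteq\partial Z_j(\lambda)\cup\partial Z_j(\lambda')$, and $\lambda'$ has the same law as $\lambda$. Comparing~\eqref{eq:expand} with~\eqref{eq:synd} yields $\alpha_0\zeta_j/2\le2d_L(\zeta_j-\zeta_{j+1})$. The lemma follows with $c_0=\alpha_0/(4d_L)$.
\end{proof}

\subsection{Pseudocodewords Cost More Than Skinny Trees}

Call $x$ a \emph{normalized pseudocodeword} if it is a positive multiple of a point of $\calP$ and $\sum_vx_v=1$. For $S\subseteq\calV$, write $x(S)=\sum_{v\in S}x_v$. We recall the walk of~\cite{ADS09,Von10}.

Pair up the ones in each even-weight word on $\calN(C)$. This gives numbers $y_C(v,v')=y_C(v',v)\ge0$, for distinct $v,v'\in\calN(C)$, such that $\sum_{v'}y_C(v,v')=x_v$. Start at $(C,v)$ with probability $x_v/d_L$. On entering a check node $C'$ from $v$, move to $v'$ with probability $y_{C'}(v,v')/x_v$. In this steered walk $\Pw\{v_1=v,\,C_2=C\}=x_v/d_L$ for every edge $(C,v)$, and so
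\begin{equation}\label{eq:rev}
\Pw\{v_1=v,\ C_2=C,\ v_2=v'\}=y_C(v,v')/d_L.
\end{equation}
Thus $(v_1,C_2,v_2)$ and $(v_2,C_2,v_1)$ have the same law, all $e_t$ have the same law, and $\Ew\lambda_{v_1}=\langle\lambda,x\rangle$.

By stationarity, $\Ew f(e_1)\le\max_eA^tf(e)$ for every $t$. For a local $f\ge0$ and $\eta>\tnorm f$, Proposition~\ref{prop:avg} therefore shows that w.h.p.
\begin{equation}\label{eq:pcw}
\Ew f(e_1)\le M\eta\qquad\text{for all normalized pseudocodewords }x.
\end{equation}

\begin{theorem}[LP-decoding succeeds beyond $\nu^*$]\label{thm:gap}
Let $3\le d_L<d_R$, and consider the BSC or the BI-AWGN channel. There are $c>0$ and $\nu^{**}>\nu^*$, depending only on the degrees and the type of channel, such that the following hold in every admissible sequence.
\begin{enumerate}
\item At noise $\nu^*$, w.h.p. $\langle\lambda,x\rangle\ge c\sum_vx_v$ for all $x\in\calP$.
\item At every noise $\nu<\nu^{**}$, LP-decoding succeeds w.h.p.
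\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu=\nu^*$. For the walk of a normalized pseudocodeword $x$, define the loss in one step by
\[
r_s\eqdf\Ew\Big[u_s(C_2,v_2)-\min_{v\in\calN(C_2)\setminus\{v_1\}}u_s(C_2,v)\Big].
\]
The quantity in brackets is non-negative. By~\eqref{eq:u} and stationarity, $\Ew u_{s+1}(e_1)=\langle\lambda,x\rangle+\Ew u_s(e_1)-r_s$. Sum over $s<T$, and use~\eqref{eq:block}, stationarity and $\gamma(\nu^*)\ge0$. For each fixed $T$, w.h.p. all $x$ satisfy
\begin{equation}\label{eq:tele}
T\langle\lambda,x\rangle=\Ew u_T(e_1)+\sum_{s=0}^{T-1}r_s\ge-MM_0+\sum_{s=0}^{T-1}r_s.
\end{equation}
We now bound $r_s$ from below by a constant that does not depend on $s$.

\emph{Choice of constants.}
Choose $n$ with $M(1-c_0)^{(n-1)/q}<\frac12$, and put $\rho=d_L^{-n}/8$. Choose $\varepsilon>0$ with $M(d_R^2\varepsilon)^{1/q}<\rho$, and take $k$ and $\delta$ from Lemma~\ref{lem:ties}. Put $c=\delta\rho/4$. Finally, choose $T$ with $2c(T-k)-MM_0\ge cT$.

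Fix $s$ with $k\le s<T$, and select pairs according to $s$ and $\delta$. On $\Tree$, the values $u_s(C,v)$, $v\in\calN(C)$, are independent. If $C$ selects nothing, then two of them differ by at most $\delta$, which has probability at most $d_R^2\varepsilon$. Apply~\eqref{eq:pcw} to the indicator of this event and, using Lemma~\ref{lem:pairs}, to the indicator of $Z_n$. There are finitely many values of $s$. So w.h.p., for all of them and for all $x$,
\begin{equation}\label{eq:two}
\Pw\{C_2\text{ selects nothing}\}\le\rho\qquad\text{and}\qquad x(Z_n)\le\tfrac12.
\end{equation}

\emph{The walk often leaves the selected pairs.}
Let $\pi$ be the probability that $C_2$ does not select $\{v_1,v_2\}$. Let $W_{C,v}$ be the sum of $y_C(v,v')$ over those $v'$ for which $C$ does not select $\{v,v'\}$. By~\eqref{eq:rev}, $\sum_{(C,v)}W_{C,v}=d_L\pi$.

If $v\notin Z_{j+1}$, then some $C\in\calN(v)$ is of one of two kinds. Either $C$ selects no pair that contains $v$, and then $x_v=W_{C,v}$. Or $C$ selects $\{v,v'\}$ with $v'\notin Z_j$, and then $x_v=y_C(v,v')+W_{C,v}\le x_{v'}+W_{C,v}$. Each $v'$ lies in at most $d_L$ selected pairs. Summing over $v\notin Z_{j+1}$,
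\[
x(\calV\setminus Z_{j+1})\le d_L\,x(\calV\setminus Z_j)+d_L\pi.
\]
Since $Z_0=\calV$, this gives $x(\calV\setminus Z_n)\le2d_L^n\pi$. By~\eqref{eq:two}, $\pi\ge d_L^{-n}/4=2\rho$.

\emph{Leaving the selected pairs causes a loss.}
By~\eqref{eq:two}, with probability at least $\pi-\rho\ge\rho$, the node $C_2$ selects a pair that omits $v_1$ or $v_2$. The law~\eqref{eq:rev} is symmetric in $v_1$ and $v_2$. So, with probability at least $\rho/2$, it selects a pair that omits $v_2$. In that event $u_s(C_2,v_2)$ is at least the third smallest value at $C_2$, while the minimum over $\calN(C_2)\setminus\{v_1\}$ is at most the second smallest. Hence $r_s\ge\delta\rho/2=2c$. By~\eqref{eq:tele} and the choice of $T$, we get $\langle\lambda,x\rangle\ge c$. This proves the first claim.

\emph{Raising the noise.}
Let $\lambda^*$ be the LLR vector at noise $\nu^*$. If $\nu\le\nu^*$, we can couple so that $\lambda\ge\lambda^*$. Suppose that $\nu>\nu^*$. On the BI-AWGN channel, take $\lambda_v=\lambda^*_v-(1/\nu^*-1/\nu)$. Every normalized pseudocodeword keeps a positive cost if $1/\nu^*-1/\nu<c$.

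On the BSC, set the LLRs to $-1$ on an independent random set $S$ that contains each node with probability $\eta=(\nu-\nu^*)/(1-\nu^*)$. The cost of $x$ drops by at most $2x(S)$. The indicator of $S$ is a local function for the BSC with parameter $\eta$, and $M$ does not depend on the channel. By~\eqref{eq:pcw}, w.h.p. $x(S)\le2M\eta^{1/q}$ for all $x$. All costs stay positive if $4M\eta^{1/q}<c$. In both channels the condition holds on an interval $(\nu^*,\nu^{**})$.
\end{proof}

\begin{corollary}\label{cor:sep}
In the setting of Theorem~\ref{thm:gap}, let $\nu^*<\nu<\nu^{**}$. Then w.h.p. LP-decoding returns the transmitted codeword, and no codeword is locally optimal for any $(h,w)$ or for any path length.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:gap}, the transmitted codeword is the unique LP solution, so no other codeword is locally optimal. Theorem~\ref{thm:above} excludes the transmitted one.
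\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What Is Gained Beyond the Girth}

Heights beyond the girth do not raise the threshold. On graphs of large girth, the proof of Proposition~\ref{prop:avg} gives~\eqref{eq:block} already at $t_0=O(\ln\ln N)$. Every $\nu<\nu^*$ is then certified by the weights $(0^{t_0},1^T)$, whose height is far below the girth. Theorem~\ref{thm:above} shows that taller trees certify nothing above $\nu^*$. Together with~\cite{ADS09,HE11}, it also shows that for $(3,6)$-regular codes $\nu^*\ge0.05$ on the BSC and $\nu^*\ge0.735$ on the BI-AWGN channel.

Such heights do lower the probability that the certificate fails. Consider a locally sparse sequence and the BSC with $\nu<\nu^*$. The only random event used in Theorem~\ref{thm:below} is then $\norm{u_T-\E u_T}\le M_0$. One LLR changes the $q$th power of this norm by $O(1/N)$. By~\eqref{eq:BLM} and Lemma~\ref{lem:fluct}, the event fails with probability $e^{-\Omega(N)}$. In contrast, on any regular graph a skinny tree has at most $3a^h$ variable nodes on levels $1,\dots,h$, and all of them are in error with probability at least $\nu^{3a^h}$. If $h<\girth(G)/4$, then $(ab)^h\le N$, so the certificate fails with probability at least $e^{-O(\sqrt N)}$.

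\subsection{Left Degree Two}

The assumption $d_L\ge3$ cannot be dropped. Let $d_L=2$, and consider a closed path that is backtrackless also at its endpoint. Its vector of multiplicities restricts at each check node to a sum of words of weight two, so a positive multiple of it lies in $\calP$. If LP-decoding succeeds, then every such closed path has positive cost. On a fixed graph, a long backtrackless path splits into closed paths of this kind and of bounded length, together with a remainder of bounded length. Hence LP success implies the path-based local-optimality of~\cite{EH12} for all large $h$, and there is no gap.

\section{Conclusions}\label{sec:conclusions}

We determined the reach of local-optimality with level-weighted skinny trees, which includes local-optimality with paths. The setting is regular LDPC codes with $3\le d_L<d_R$, on random graphs or graphs of large girth, over the BSC and the BI-AWGN channel. The best threshold is the number $\nu^*$ in~\eqref{eq:gamma}. Unit weights attain it, and LP-decoding strictly exceeds it. The loss arises because a skinny tree may be steered in one direction only, while the walk of a pseudocodeword must be equally likely to cross a check node in either direction.

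Two questions remain: (i)~obtain a numerically significant bound on the gap for $(3,6)$-regular codes, and (ii)~decide whether a gap persists for irregular graphs and for the thicker trees that~\cite{HE14} uses with stronger local codes.

\end{document}
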